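# Multiple Reserves Without Basis Exchange

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Roughgarden and Wang [2016] on non-anonymous reserve prices. In every matroid environment, the optimal revenue of the VCG mechanism with reserves can be $\frac12$-approximated in polynomial time, and online with time-averaged $\frac12$-regret $O(n\sqrt{\log T/T})$. The original proof matches the winners of two auctions using the bijective basis-exchange theorem. Ours writes revenue as welfare minus utility and compares each bidder only with herself. Its one structural ingredient is that removing competitors never raises a bidder's VCG price. The algorithms and their guarantees are unchanged, and the argument also applies to position auctions.

Additional Key Words and Phrases: VCG Mechanism, Eager Reserves, Matroids, Approximate Regret

## 1. INTRODUCTION

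A seller who can tell bidders apart can give each one her own reserve price. These prices interact, because a bidder who misses her reserve leaves the auction and no longer drives up what the others pay. Roughgarden and Wang [2016] formalized the resulting MAXIMIZING MULTIPLE RESERVES (MMR) problem. Two versions concern us.

*Offline optimization.* The seller knows $m$ valuation profiles and seeks the reserve vector with the largest total revenue on them. Roughgarden and Wang [2016] show that this is APX-hard and give a $\frac12$-approximation for all matroid environments. Paes Leme et al. [2016] independently studied the single-item case. Linear programming has since given factors of $0.684$ for one item [Derakhshan et al. 2019] and $0.63$ for identical items [Derakhshan et al. 2020].

*Online no-regret learning.* The seller must commit to reserves before each profile is revealed. Roughgarden and Wang [2016] retain the factor $\frac12$ up to a vanishing error. For one item, Niazadeh et al. [2021] recover this bound through Blackwell approachability and treat bandit feedback. Quinn and Aggarwal [2026] raise the single-item factor to $(n+1)/(2n+1)$ for $n$ bidders.

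These later results do not cover general matroids. The simplest proof we know at that level of generality is the original one, whose main lemma has two parts. The first extends the winners under reserves to a basis, matches it to the basis of winners without reserves by the exchange theorem of Brualdi [1969], and bounds payments along the matching. (Chawla et al. [2014] use the same device to extend the lookahead auction of Ronen [2001] to matroids.) The second tracks the winners as bidders are deleted, to show that deletions never hurt a bidder who remains.

### 1.1. Our Results

We show that the conclusion of the second part is enough by itself, so that the first part can be dropped. Let $u_i$ be the utility of bidder $i$ without reserves. If her reserve removes her, welfare falls by at least $u_i$. If she stays, she keeps utility at least $u_i$, less the amount by which her reserve exceeds her old price. Since revenue is welfare minus utility, these excesses are all that the seller can gain.

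This argument proves the offline guarantee (Theorem 3.2) and its online form (Theorem 4.2), which are Theorems 3.7 and 4.1 of [Roughgarden and Wang 2016]. It needs no matching, no exchange bound on payments, and no account of who replaces a deleted winner. The only matroid result we assume is the optimality of the greedy algorithm. We do not revisit the hardness results.

The algorithms, the decomposition inequality, and the passage from offline to online are due to Roughgarden and Wang. Inequality (3) below is the "buyers are substitutes" condition of Bikhchandani and Ostroy [2002]; see Bikhchandani et al. [2002] for matroid auctions. Its telescoping proof is the one by which Ausubel and Milgrom [2002] place Vickrey payoffs in the core. Our contribution is to see that this accounting also controls the revenue under reserves.

## 2. PRELIMINARIES

We write $x^+=\max\{x,0\}$, $S+i=S\cup\{i\}$, and $S-i=S\setminus\{i\}$.

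### 2.1. Matroid Environments

There is a set $E$ of $n$ bidders with valuations $v_i\ge0$, and a nonempty family of *feasible* sets of winners, given by a membership oracle. The family is a *matroid*:

- Subsets of feasible sets are feasible.
- (*Augmentation.*) If $A,B$ are feasible and $|B|<|A|$, then $B+j$ is feasible for some $j\in A\setminus B$.

We discard any bidder who lies in no feasible set, as she affects nothing.

Let $w(S)$ be the largest *welfare* (total valuation) of a feasible subset of $S\subseteq E$. The *greedy algorithm* scans $S$ in any order of nonincreasing valuation and accepts each bidder who keeps the accepted set feasible. Its output has welfare $w(S)$ [Edmonds 1971].

### 2.2. The VCG Mechanism with Reserves

Run on $S$, the VCG mechanism selects a feasible subset of welfare $w(S)$, breaking ties arbitrarily. For $i\in S$, define
$$p_i(S)=w(S-i)-\max\Big\{\sum_{j\in A}v_j:\ A\subseteq S-i,\ A+i\text{ feasible}\Big\}.$$
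This number is nonnegative and does not depend on $v_i$. The best feasible subset of $S$ that avoids $i$ has welfare $w(S-i)$, and the best one that contains $i$ has welfare $w(S-i)+v_i-p_i(S)$. So $i$ wins if $v_i>p_i(S)$ and loses if $v_i<p_i(S)$. That is, $p_i(S)$ is her VCG price, and
$$w(S)-w(S-i)=(v_i-p_i(S))^+. \tag{1}$$

With reserves $\mathbf r\ge\mathbf 0$, the mechanism is run on the *survivors* $S=\{i:v_i\ge r_i\}$, and each winner $i$ pays $\max\{r_i,p_i(S)\}$. Whether she wins or loses, a survivor has utility $(v_i-\max\{r_i,p_i(S)\})^+$. The revenue is welfare minus total utility:
$$R(\mathbf r,\mathbf v)=w(S)-\sum_{i\in S}\big(v_i-\max\{r_i,p_i(S)\}\big)^+. \tag{2}$$

We abbreviate $p_i(E)$ to $p_i$. The following fact is folklore, and is also used by Chawla et al. [2014] and Roughgarden and Wang [2016].

**PROPOSITION 2.1.** *If $i\in S\subseteq E$, then $p_i(S)\le p_i$.*

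PROOF. Neither price depends on $v_i$, so it suffices to show that greedy on $S$ accepts $i$ whenever $v_i>p_i$. Run greedy on $E$ and on $S$ in a common order. Let $P$ be the set of bidders ahead of $i$, and let $A,B\subseteq P$ be the sets that the two runs, respectively, accept before reaching $i$.

Since $v_i>p_i$, the first run accepts $i$, so $A+i$ is feasible. Since $A$ is a maximal feasible subset of $P$, augmentation shows that no feasible subset of $P$ is larger. Now augment $B$ from $A+i$ until it has $|A|+1$ elements. The result is too large to lie in $P$, so it contains $i$. Hence $B+i$ is feasible, and the second run accepts $i$. □

## 3. THE OFFLINE OPTIMIZATION PROBLEM

We illustrate the accounting with one item (Section 3.1), carry it out for matroids (Section 3.2), and note an extension (Section 3.3). Only Section 3.2 is needed for the theorems.

Fix a profile $\mathbf v$. Bidder $i$'s utility without reserves, and her *markup* under reserve $r$, are
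$$u_i=(v_i-p_i)^+,\qquad q_i(r)=\begin{cases}r-p_i&\text{if }p_i\le r\le v_i,\\ 0&\text{otherwise.}\end{cases}$$
Let $Q(\mathbf r,\mathbf v)=\sum_{i\in E}q_i(r_i)$. A bidder who loses without reserves has $q_i\equiv0$, so this sum agrees with the sum over winners used by Roughgarden and Wang.

### 3.1. Warm-Up: One Item

Suppose bidder 1 has the highest valuation. Without reserves, the revenue is $v_1-u_1$, the second-highest valuation. If her reserve removes her, then the welfare is at most $v_1-u_1$. If she survives, then the welfare is $v_1$, and she keeps at least $u_1-q_1(r_1)$ of it. Either way, the revenue rises by at most $q_1(r_1)$.

### 3.2. The Matroid Case

We apply the same two cases to every bidder.

**LEMMA 3.1 (REVENUE DECOMPOSITION).** *For every profile $\mathbf v$ and all reserves $\mathbf r$,*
$$Q(\mathbf r,\mathbf v)\ \le\ R(\mathbf r,\mathbf v)\ \le\ R(\mathbf 0,\mathbf v)+Q(\mathbf r,\mathbf v).$$

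PROOF. Let $S$ be the set of survivors. If $q_i(r_i)>0$, then $i\in S$ and $p_i(S)\le p_i<r_i\le v_i$ by Proposition 2.1. So $i$ wins and pays $r_i\ge q_i(r_i)$. This gives the first inequality.

For the second, delete the bidders outside $S$ one at a time. By (1) and Proposition 2.1, deleting $i$ from the current set $S'$ lowers the welfare by $(v_i-p_i(S'))^+\ge u_i$. Hence
$$w(S)\le w(E)-\sum_{i\notin S}u_i. \tag{3}$$
By Proposition 2.1 again, each survivor $i$ has utility at least
$$\big(v_i-\max\{r_i,p_i\}\big)^+=u_i-q_i(r_i). \tag{4}$$
(Both sides equal $u_i$ if $r_i<p_i$, and $v_i-r_i$ otherwise.) Substituting (3) and (4) into (2),
$$R(\mathbf r,\mathbf v)\le w(E)-\sum_{i\in E}u_i+Q(\mathbf r,\mathbf v)=R(\mathbf 0,\mathbf v)+Q(\mathbf r,\mathbf v).\qquad\square$$

Unlike revenue, total markup can be maximized one bidder at a time. This is what the algorithm of Roughgarden and Wang does. Superscripts indicate the profile.

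> **Offline Algorithm**
>
> Input: profiles $\mathbf v^1,\dots,\mathbf v^m$.
>
> 1. For each bidder $i$, choose $r_i\in\{v_i^1,\dots,v_i^m\}$ to maximize $\sum_j q_i^j(r_i)$.
> 2. Output the one of $\mathbf r$ and $\mathbf 0$ with the larger total revenue.

Each VCG price takes two greedy runs, one without $i$ and one with $i$ scanned first. The running time is therefore polynomial.

**THEOREM 3.2.** *In every matroid environment, the offline algorithm earns at least half the total revenue of any reserve vector $\mathbf r^*$.*

PROOF. Raising a reserve for $i$ to the nearest of her valuations at or above it lowers none of her markups. If there is no such valuation, her markups are all zero. So $\mathbf r$ maximizes total markup over all reserve vectors. Writing $R(\cdot)$ and $Q(\cdot)$ for totals over the profiles, Lemma 3.1 gives
$$R(\mathbf r^*)\le R(\mathbf 0)+Q(\mathbf r^*)\le R(\mathbf 0)+Q(\mathbf r)\le R(\mathbf 0)+R(\mathbf r).\qquad\square$$

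### 3.3. Consequences for Position Auctions

The accounting does not require all-or-nothing allocations. In a *position auction*, the survivors are assigned in order of valuation to slots with nonincreasing click rates. Let $x_i(z,S)$ be the click rate that $i$ receives by bidding $z$ against $S-i$, with ties broken by index. It is nondecreasing in $z$, and plainly $x_i(z,S)\ge x_i(z,E)$. VCG with reserves charges survivor $i$
$$v_i\,x_i(v_i,S)-\int_{r_i}^{v_i}x_i(z,S)\,dz.$$

Put $q_i(r)=\int_0^r x_i(z,E)\,dz$ for $r\le v_i$ and $q_i(r)=0$ otherwise. The utility of $i$ without reserves is $u_i=q_i(v_i)$. The three steps of Lemma 3.1 carry over:

- A survivor pays at least $r_i\,x_i(v_i,S)\ge q_i(r_i)$.
- Deleting $i$ from $S'$ lowers the welfare by $\int_0^{v_i}x_i(z,S')\,dz\ge u_i$, because her click rate is the slope of the optimal welfare in her valuation.
- A survivor has utility $\int_{r_i}^{v_i}x_i(z,S)\,dz\ge u_i-q_i(r_i)$.

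Since $q_i$ is again nondecreasing on $[0,v_i]$, Theorem 3.2 holds for position auctions with these markups.

## 4. ONLINE LEARNING

### 4.1. Regret Minimization

Now fix a sequence $\mathbf v^1,\dots,\mathbf v^T\in[0,1]^n$ with $T\ge2$. The seller sees $\mathbf v^t$ only after choosing the reserves for round $t$. An algorithm's *$\frac12$-regret* is $\frac1{2T}\max_{\mathbf r}\sum_tR(\mathbf r,\mathbf v^t)$ minus its expected average revenue.

Like Roughgarden and Wang, we use the follow-the-perturbed-leader (FTPL) algorithm. There are $K$ actions, and action $a$ gains $g^t(a)\in[0,1]$ in round $t$. In each round, FTPL draws independent variables $Y_1,\dots,Y_K$ with density $\frac\epsilon2e^{-\epsilon|y|}$ and plays the action $a^t$ that maximizes $Y_a+\sum_{s<t}g^s(a)$. We include the standard analysis for completeness.

**PROPOSITION 4.1 ([KALAI AND VEMPALA 2005]).** *For every action $a$,*
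$$\mathbb E\sum_t g^t(a^t)\ \ge\ \sum_t g^t(a)-\epsilon T-\frac{1+\ln K}{\epsilon}.$$

PROOF. The expectation is unchanged if a single draw of $Y$ is used in every round. Round $t$ then raises the largest perturbed total by at most $g^t(a^{t+1})$, so
$$\sum_t g^t(a^{t+1})\ge\sum_t g^t(a)+Y_a-\max_bY_b.$$
Here $\mathbb E\,Y_a=0$ and $\mathbb E\max_bY_b\le\int_0^\infty\min\{1,Ke^{-\epsilon y}\}\,dy=(1+\ln K)/\epsilon$.

Next fix $t$, an action $b$, and all perturbations except $Y_b$. There is a threshold $\theta$ such that $a^t=b$ if $Y_b>\theta$, while $a^{t+1}=b$ only if $Y_b\ge\theta-1$. A unit shift changes the density by a factor of at most $e^\epsilon$, so $\Pr[a^t=b]\ge e^{-\epsilon}\Pr[a^{t+1}=b]$. Thus $\mathbb E\,g^t(a^t)\ge\mathbb E\,g^t(a^{t+1})-\epsilon$, and summing over $t$ finishes the proof. □

### 4.2. The Online Algorithm

Roughgarden and Wang run one copy of FTPL for each bidder. Each round takes time polynomial in $n$ and $T$.

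> **Online Algorithm**
>
> Set $K=\lceil\sqrt T\rceil$ and $\epsilon=\sqrt{(\ln K)/T}$. In round $t$:
>
> 1. For each bidder $i$, choose $r_i^t\in\{1/K,2/K,\dots,1\}$ by FTPL with past gains $q_i^1,\dots,q_i^{t-1}$.
> 2. Toss a fair coin to decide between $\mathbf r^t$ and $\mathbf 0$.

**THEOREM 4.2.** *In every matroid environment, the online algorithm has $\frac12$-regret $O(n\sqrt{\log T/T})$.*

PROOF. Fix any reserves $\mathbf r^*$. Rounding $r_i^*$ down to the grid loses at most $1/K$ of $i$'s markup in each round. (If $r_i^*<1/K$, her markup is below $1/K$, and any grid point will do.) By Proposition 4.1, summed over the bidders,
$$\mathbb E\sum_tQ(\mathbf r^t,\mathbf v^t)\ge\sum_tQ(\mathbf r^*,\mathbf v^t)-n\Delta,\qquad\text{where }\ \Delta=\frac TK+\epsilon T+\frac{1+\ln K}\epsilon=O(\sqrt{T\log T}).$$
Using both sides of Lemma 3.1, the algorithm's expected total revenue is
$$
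\begin{aligned}
\frac12\sum_t\big(R(\mathbf 0,\mathbf v^t)+\mathbb E\,R(\mathbf r^t,\mathbf v^t)\big)
&\ge\frac12\sum_t\big(R(\mathbf 0,\mathbf v^t)+Q(\mathbf r^*,\mathbf v^t)\big)-\frac{n\Delta}2\\
&\ge\frac12\sum_tR(\mathbf r^*,\mathbf v^t)-\frac{n\Delta}2.
\end{aligned}
$$
Dividing by $T$ proves the theorem. □
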